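# Finite-Window Nash Equilibria without Information Sharing: Non-Existence, and Learning with Anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-window policies in games whose players privately observe a common hidden Markov state. For a single agent, filter stability makes a short window of recent history nearly optimal. Analogues for Nash equilibria are known when the players have independent states or share information. We show that without such structure, filter stability is not enough. There is a two-player game with eight states, binary observations and uniformly positive kernels in which every sufficiently accurate equilibrium depends, at all times, on the first two observations. Hence no sliding window of observations, however long, supports an approximate equilibrium in the long run. For uncontrolled state dynamics, we prove that this is the only obstruction. Policies that keep the first and the last $\mathrm{poly}(1/\epsilon)$ observations always contain an $\epsilon$-Nash equilibrium, and one can be learned from a single trajectory of polynomial length.

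## I. Introduction

Many multi-agent systems are driven by a hidden process that each agent measures through its own noisy sensor. Examples include radios sensing a shared channel and firms tracking a common demand. A policy may then depend on the agent's whole history, so learning requires some way of compressing it.

For a single agent, the usual compression is a sliding window. Its justification is *filter stability*: the posterior over the hidden state forgets the distant past geometrically fast [2], [3]. Jordan and Kamgarpour [1] turn this into a model-based learning method for uniformly positive kernels. They note that an empirical window frequency estimates a mixture of full-history predictions with unknown weights. Filter stability makes the weights irrelevant, and concentration for weakly dependent variables makes one trajectory sufficient.

Much less is known for games. Finite-window approximate equilibria can be learned in potential games with decoupled dynamics, where each player observes a separate state [4]. Quasi-polynomial algorithms exist when the players share information [5], and the Nash gap caused by truncating histories is studied in [6]. To our knowledge, the basic question has remained open:

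*If players privately observe a common hidden state, does filter stability guarantee approximate Nash equilibria whose memory does not grow with the horizon?*

The difficulty is that a player must predict the others as well as the state. If one player uses $m$ observations, a second may gain by using $m+1$, since the extra observation says something about the oldest one used by the first. Contagion of this kind is familiar from the electronic mail game [7]. On infinite type spaces, Bayesian games can even lack measurable exact or approximate equilibria [8]–[10]. Those examples rely on exact partitional information, and do not say what happens when every signal is noisy and the state mixes.

**Contributions.** We answer the question under the positivity assumptions of [1].

1. We construct a two-player game in which every approximate equilibrium must remember the start of the trajectory (Theorem 2). This rules out all observation windows, and all action-observation windows with an exploration floor (Corollary 1).
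2. For any number of players and an uncontrolled state, we show that approximate equilibria exist once the window is *anchored*, that is, supplemented by an initial segment of the trajectory. Using the estimation idea of [1], we learn one from a single trajectory (Theorem 1).
3. For potential games with an uncontrolled state, we show that no anchor is needed and a logarithmic window suffices (Proposition 1).

## II. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The total variation distance is denoted by $\mathrm{TV}$.

### A. Problem Formulation

**Game.** There are $N$ players. The hidden state $s_t$ is a finite Markov chain with kernel $\mathbb P$, started from its stationary law $\mu$. At time $t$, a joint observation $o_t=(o^1_t,\dots,o^N_t)\sim\mathbb O(\cdot\mid s_t)$ is drawn from a set of size $O$. Player $i$ sees only $o^i_t$, chooses an action $a_t^i$ from at most $A$ possibilities ($A\ge2$), and earns $r_i(o_t,a_t)\in[0,1]$. Rewards and the actions of others are not observed during play.

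This is a partially observable Markov game with an uncontrolled state, so impossibility results for it also apply to the general model. The learner knows the rewards but not $\mathbb P$ or $\mathbb O$. It is given one recorded trajectory of joint observations.

**Histories and policies.** A policy maps a player's own past actions and observations to a distribution over actions. Players randomize independently. We consider three restricted classes, all of which may depend on $t$:

- an *$m$-window* policy reads the player's last $m$ observations;
- an *action-observation $m$-window* policy also reads the player's last $m-1$ actions;
- an *anchored $m$-window* policy reads the player's first $m$ and last $m$ observations.

### B. Stage-Game Representation

Let $P_t$ be the law of $o_{1:t}$. The *stage game* $\mathcal G_t$ is the Bayesian game with prior $P_t$, types $o^i_{1:t}$, and payoffs $r_i(o_t,a_t)$. The *gap* of a strategy profile is the largest expected gain that one player can obtain by changing its strategy.

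A policy profile $\pi$ induces a profile in $\mathcal G_t$, whose gap we denote by $\mathrm{Gap}_t(\pi)$. Actions affect nobody's observations, so a deviating player can optimize each stage separately. Its best total gain is therefore the sum of its stage gains. Our goal is a profile of bounded memory with $\mathrm{Gap}_t(\pi)\le\epsilon$ for all large $t$.

## III. Model-Based Learning Algorithm

### A. Approach and Challenges

We estimate a single stage game $\mathcal G_n$, solve it, and reuse the solution at all later times. This raises two challenges.

1. **Model estimation.** The length $n$ will be polynomial in $1/\epsilon$, so $P_n$ has exponentially many entries.
2. **Reuse.** If an equilibrium of $\mathcal G_n$ is played on the last $n$ observations, older observations may make it exploitable.

We address the first by estimating only short windows, the *superstates* of [1]. For the second, we find an approximate equilibrium that ignores an interior block of times. That block can then be stretched to any length.

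Let $\alpha,\beta$ be the constants in the assumptions below. Given $\epsilon\in(0,1)$, set

$$
L=\Big\lceil\frac{\log(48/\epsilon)}{\alpha}\Big\rceil,\qquad p=\beta^{3L},\qquad \kappa=\frac{\epsilon^2}{256NA\log A},\qquad J=\Big\lceil\frac1{p\kappa^2}\Big\rceil,
$$

$$
L'=\Big\lceil\frac{\log(2J/(p\kappa))}{\alpha}\Big\rceil,\qquad t_j=1+j(3L+2L'),\qquad n=t_J,\qquad k=\Big\lceil\frac{\log(16n/\epsilon)}{\alpha}\Big\rceil .
$$

For $j\in[J]$, the *block* $B_j$ consists of the $3L$ consecutive times starting at $t_{j-1}+L'$.

### B. Sampling & Model Estimation Phase

From a trajectory of length $T+k$, compute the empirical distribution $\hat q$ of its $T$ windows of length $k+1$. Let $\hat q(\cdot\mid w)$ be the induced law of the last symbol given the first $k$, taken to be uniform if $w$ is unseen. Let $\hat P_n$ be the law of the first $n$ symbols of the order-$k$ Markov chain with this kernel, started from the marginal of $\hat q$ on its first $k$ symbols.

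### C. Equilibrium Phase

Let $\hat{\mathcal G}_n$ be the game $\mathcal G_n$ with prior $\hat P_n$. Suppose a profile $g$ ignores all observations in $B_j$, and that $m_1$ times precede $B_j$ and $m_2$ follow it. At time $t\ge n$, the *extension* of $g$ applies $g$ to the first $m_1$ and the last $m_2$ observations. Before time $n$ it plays a fixed action.

> **Algorithm 1: Learning Anchored-Window Equilibria**
>
> 1. Compute $\hat q$ and $\hat P_n$ from the trajectory.
> 2. Over all $j\in[J]$ and all profiles $g$ that ignore $B_j$, minimize the gap of $g$ in $\hat{\mathcal G}_n$.
> 3. Output the extension $\pi$ of a minimizer.

### D. Assumptions & Guarantees

**Assumption 1.** There is $\alpha>0$ with $\mathbb P(s'\mid s)\ge\alpha$ for all $s,s'$.

**Assumption 2.** There is $\beta>0$ with $\mathbb O(o\mid s)\ge\beta$ for all $s$ and all joint observations $o$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and let*

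$$
T\ge\Big(\frac{256\,kn}{\alpha\epsilon}\Big)^2\Big(O^{k+1}+\log\frac2\delta\Big).\tag{1}
$$

*With probability at least $1-\delta$, Algorithm 1 returns anchored $n$-window policies with $\mathrm{Gap}_t(\pi)\le\epsilon$ for all $t\ge n$.*

The first observations say almost nothing about the current state, so one might expect the anchor to be removable. It is not.

**Theorem 2.** *There are $\epsilon_0>0$ and a two-player game with the following properties. It has eight states, binary observations and finite action sets. It satisfies Assumptions 1 and 2 with $\alpha=1/3000$ and $\beta=1/100$. Each player's own observations are i.i.d. For every policy profile $\pi$ and every $t\ge2$ with $\mathrm{Gap}_t(\pi)\le\epsilon_0$,*

$$
\mathrm{TV}\big(\mathrm{Law}(a^1_t,o^1_{1:2}),\ \mathrm{Law}(a^1_t)\otimes\mathrm{Law}(o^1_{1:2})\big)\ge\frac1{512}.\tag{2}
$$

**Corollary 1.** *In this game, fix any $m$ and any policy of player 2.*

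*(a) If player 1 uses an $m$-window policy, then $\mathrm{Gap}_t>\epsilon_0$ for all $t\ge m+2$.*

*(b) If player 1 uses an action-observation $m$-window policy that always gives every action probability at least some $\zeta>0$, then $\mathrm{Gap}_t>\epsilon_0$ for all large $t$.*

*Proof.* In (a), $a^1_t$ is independent of $o^1_{1:2}$.

For (b), run two copies of the policy whose first two observations are independent and whose later observations coincide. Couple their actions to agree with probability at least $\zeta$ at each step, and surely when their windows agree. After $m$ consecutive agreements beyond time 2, the copies agree forever. Hence the left side of (2) tends to zero. ∎

**Remarks.**

1. For fixed $\alpha$ and $\beta$, both $n$ and the bound (1) are polynomial in $N$, $A$, $1/\epsilon$ and $\log(1/\delta)$, since $O\le1/\beta$. Theorem 1 bounds memory and samples. We do not claim that step 2 is computationally efficient.
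2. Over a horizon $H$, Corollary 1(a) gives some player an average deviation gain of at least $\frac{\epsilon_0}{2}(1-\frac{m+1}{H})$. Windows must therefore grow linearly with the horizon. The action sets are large, and we make no attempt to optimize $\epsilon_0$.
3. Without the floor in (b), a player could carry its first observations forward by encoding them in its actions. By (2), every accurate equilibrium must retain information about them in some way.
4. Anchored windows resemble the attention sinks used in streaming language models [11]. Here the anchor serves as a correlation device.

Conflicting interests are essential to Theorem 2. Call the game a *potential game* if there is $\Phi(o,a)\in[0,1]$ such that, for each $i$, the difference $r_i-\Phi$ does not depend on $a^i$.

**Proposition 1.** *In a potential game satisfying Assumption 1, let $f$ maximize $\mathbb E\Phi$ in $\mathcal G_m$. Playing $f$ on the last $m$ observations gives $\mathrm{Gap}_t\le(1-\alpha)^m$ for all $t>m$.*

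*Proof.* Let $\Phi_m$ be the maximum. Since $\mathbb P(\cdot\mid s)\ge\alpha\mu$, we may use Doeblin's splitting: at each time, independently with probability $\alpha$, the state is redrawn from $\mu$. Except with probability $(1-\alpha)^m$, this happens at one of the last $m$ times.

Condition on the *earliest* such time $j$ and on $o_{1:j-1}$. Then $o_{j:t}$ has the stationary law. Any profile of $\mathcal G_t$, with $o_{1:j-1}$ frozen, becomes an $m$-window profile. So every profile of $\mathcal G_t$ has expected potential at most $\Phi_m+(1-\alpha)^m$. The gain from a deviation equals the increase in expected potential. ∎

## IV. Proof of Theorem 1

We first record filter stability and bound the estimation error. We then find an ignorable block and show that it can be stretched.

### A. Filter Stability

We use the following classical fact [12, Sec. 4.3]. A proof is given in the appendix.

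**Lemma 1.** *Condition on any collection of private observations and hidden states, including $s_a$. Changing the value of $s_a$ changes the conditional law of $(s_t,o_t)_{t\ge a+d}$ by at most $(1-\alpha)^d$ in total variation. The same holds for $(s_t,o_t)_{t\le a-d}$.*

As in [1], we apply this to mixtures over $s_a$. Any two such mixtures are within $(1-\alpha)^d$ of each other, whatever their weights.

### B. Model Estimation Guarantee

**Proposition 2.** *Under (1), $\mathrm{TV}(P_n,\hat P_n)\le\epsilon/8$ with probability at least $1-\delta$.*

*Proof.* Put $q=P_{k+1}$ and $\Delta=\epsilon/(16n)$. Consider the indicators that a word $w$ occurs in two windows at offset $d$. Their covariance is at most $q(w)$ for $d\le k$, and at most $q(w)(1-\alpha)^{d-k}$ for $d>k$. Since $k\ge1/\alpha$, we obtain $\mathrm{Var}\,\hat q(w)\le5kq(w)/T$. By Cauchy–Schwarz,

$$
\mathbb E\|\hat q-q\|_1\le\sqrt{5kO^{k+1}/T}\le\Delta/2 .
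$$

Changing one observation changes $\|\hat q-q\|_1$ by at most $4k/T$. Apply Theorem 3 of the appendix to the chain $(s_t,o_t)$, whose length is at most $2T$. This gives $\|\hat q-q\|_1\le\Delta$, except with probability $2\exp(-\alpha^2\Delta^2T/(256k^2))\le\delta$.

For $t>k$, compare the law of $o_t$ given its full past with $q(\cdot\mid o_{t-k:t-1})$. They are mixtures over $s_{t-k}$ of the same laws, so they differ by at most $(1-\alpha)^k\le\Delta$. Moreover, summing over words $w$ of length $k$,

$$
\sum_w P_k(w)\,\mathrm{TV}\big(q(\cdot\mid w),\hat q(\cdot\mid w)\big)\le\|\hat q-q\|_1\le\Delta .
$$

The laws of the first $k$ symbols differ by at most $\Delta$. Coupling the remaining symbols one at a time gives $\mathrm{TV}(P_n,\hat P_n)\le2n\Delta=\epsilon/8$. ∎

### C. An Equilibrium That Ignores a Block

The next proof uses the standard principle that noise bounds total influence [13].

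**Proposition 3.** *For some $j\in[J]$, there is a profile of $\mathcal G_n$ that ignores $B_j$ and has gap at most $\epsilon/4$.*

*Proof.* Let $\tau=\epsilon/(8\log A)$. By Brouwer's theorem, $\mathcal G_n$ has a logit equilibrium [14]. This is a profile $f$ with

$$
f_i(a\mid x)\propto e^{u_{i,a}(x)/\tau},
$$

where $u_{i,a}(x)$ is the expected payoff of action $a$ against $f_{-i}$ given $o^i_{1:n}=x$. Its gap is at most $\tau\log A=\epsilon/8$.

**Claim.** *For each $u=u_{i,a}$ there are functions $\bar u_1,\dots,\bar u_J$ of $o^i_{1:n}$, with $\bar u_j$ ignoring $B_j$, such that $\frac1J\sum_j\mathbb E|u-\bar u_j|\le2\kappa$.*

*Proof of Claim.* Split $X=o^i_{1:n}$ into the blocks $X_1,\dots,X_J$ and the remainder $W$. Let $Z=(s_{t_0},\dots,s_{t_J})$. Let $V_j$ collect the hidden states and the other players' observations at times in $(t_{j-1},t_j]$, with time 1 included in $V_1$. Then $u=\mathbb E[G\mid X]$ for a $[0,1]$-valued function $G$ of $(V_1,\dots,V_J,W)$.

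First condition on $(Z,W)$. The pairs $(V_j,X_j)$ are then independent across $j$. By Assumption 2, every value of $X_j$ has probability at least $p$ given $V_j$. Their joint law is therefore $p$ times the product law, plus $1-p$ times another coupling of the same marginals. Consequently, the operator $\varphi\mapsto\mathbb E[\varphi(V_j)\mid X_j]$ has $L^2$ norm at most $1-p$ on centered functions.

Let $u^Z=\mathbb E[G\mid X,Z]$, and let $u^Z_j$ be its conditional average over $X_j$. Let $G=\sum_{I\subseteq[J]}G_I$ be the Hoeffding decomposition in $V_1,\dots,V_J$. The tensor product of the operators above maps $G_I$ to the $I$-component of $u^Z$. Hence

$$
\sum_j\mathbb E(u^Z-u^Z_j)^2\le\sum_I|I|(1-p)^{2|I|}\,\mathbb EG_I^2\le\frac1p.\tag{3}
$$

Next we remove $Z$. Bayes' rule gives

$$
\Pr(z\mid X)\propto\Pr(z\mid W)\prod_j\Pr(X_j\mid z_{j-1},z_j,W).
$$

Each factor in the product is at least $p$. By Lemma 1, it varies with $z$ by at most $2(1-\alpha)^{L'}$. The product thus varies by a factor of at most $\exp(2J(1-\alpha)^{L'}/p)\le e^\kappa$. It follows that $\Pr(\cdot\mid X)$ and $\Pr(\cdot\mid W)$ are within $\kappa$ in total variation.

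Define $\bar u_j=\sum_z\Pr(z\mid W)\,u^z_j$, which ignores $B_j$. Since $u=\sum_z\Pr(z\mid X)\,u^z$,

$$
\mathbb E|u-\bar u_j|\le\kappa+\mathbb E|u^Z-u^Z_j| .
$$

By (3), the last term is at most $(pJ)^{-1/2}\le\kappa$ on average over $j$. ∎

Summing the claim over players and actions, we find a single $j$ with

$$
\sum_{i,a}\mathbb E|u_{i,a}-\bar u_{i,a,j}|\le2NA\kappa=\tau\epsilon/16 .
$$

Set $g_i(a\mid x)\propto e^{\bar u_{i,a,j}(x)/\tau}$. The softmax map is 1-Lipschitz from $\ell_\infty$ to total variation, so $\sum_i\mathbb E\,\mathrm{TV}(f_i,g_i)\le\epsilon/16$. Replacing $f$ by $g$ therefore changes each payoff, with or without a deviation, by at most $\epsilon/16$. The gap of $g$ is at most $\epsilon/4$. ∎

### D. Guarantee for the Extended Policies

**Proposition 4.** *If $g$ ignores $B_j$ and has gap $\gamma$ in $\mathcal G_n$, then its extension has $\mathrm{Gap}_t\le\gamma+\epsilon/8$ for all $t\ge n$.*

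*Proof.* Fix a player $i$ and put $\omega=(1-\alpha)^L\le\epsilon/48$. In either game, let $Y$ consist of the first $m_1$ and the last $m_2$ joint observations. Among player $i$'s observations in between, let $C$ be the first $L$ and the last $L$, and let $R$ be the rest.

The early and late parts of $(Y,C)$ are more than $L$ steps apart. Their joint law is thus within $\omega$ of the product of their marginals. By stationarity, these marginals do not depend on $t$. So the laws of $(Y,C)$ in $\mathcal G_t$ and $\mathcal G_n$ differ by at most $2\omega$, and so do the payoffs of $g$.

In $\mathcal G_t$, the laws of $R$ given $(Y,C)$ and given $C$ are mixtures of the same laws over $(s_{m_1},s_{t-m_2+1})$. By Lemma 1, they differ by at most $2\omega$.

Player $i$ can now imitate in $\mathcal G_n$ any deviation in $\mathcal G_t$. It samples $R$ privately from its law given $C$ in $\mathcal G_t$, and applies the deviation to the resulting history. The payoffs of the two deviations differ by at most $4\omega$. Hence $\mathrm{Gap}_t\le\gamma+6\omega$. ∎

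*Proof of Theorem 1.* On the event of Proposition 2, the gaps of any profile in $\mathcal G_n$ and $\hat{\mathcal G}_n$ differ by at most $\epsilon/4$. By Proposition 3, the minimizer in Algorithm 1 has gap at most $3\epsilon/4$ in $\mathcal G_n$. Proposition 4 completes the proof. ∎

## V. Proof of Theorem 2

Let $c_l$ measure how strongly player 1's action depends on its observation $l$ steps ago. We design rewards that force $c$ to be an approximate fixed point of a map $\Psi$. The map keeps moving this dependence, and it can come to rest only at the start of the trajectory.

### A. The Environment

A *fresh* bit is an independent Bernoulli$(1/5)$ variable. The state is $(x_t,y_t,z_t)\in\{0,1\}^3$. It is updated in three steps, where *linking* two bits means copying the earlier one.

1. If $z_{t-1}=1$, link $x_t$ to $y_{t-1}$ with probability $1/2$. If no link is made, $x_t$ is fresh.
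2. If $x_t$ was not linked, link $y_t$ to $x_t$ with probability $2/99$. If no link is made in this step, $y_t$ is fresh.
3. If $y_t$ was not linked, set $z_t=1$ with probability $1/49$. In all other cases $z_t=0$.

Start from a fresh $y_0$ and an independent $z_0\sim\mathrm{Bernoulli}(1/50)$. The pair $(y_t,z_t)$ keeps this law, so the chain is stationary. The links in steps 1 and 2 have probabilities $1/100$ and $1/50$.

Player 1 observes $x_t$ and player 2 observes $y_t$, each independently replaced by a fresh bit with probability $1/2$. Every transition has probability at least $\frac12\cdot\frac{97}{99}\cdot\frac1{25}\cdot\frac1{49}>\frac1{3000}$. Every joint observation has probability at least $\frac1{100}$.

The links with neither end replaced form a random *matching* between the two players' observations. Given the matching, matched bits are equal and all bits are otherwise independent. In particular, each player's observations are i.i.d. With $\rho=1/400$, the bit $o^1_t$ is matched to $o^2_t$ with probability $2\rho$, and to $o^2_{t-1}$ with probability $\rho$.

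Fix $t$. For lags $l=0,\dots,t-1$, let $\xi_l$ and $\eta_l$ be the standardized versions of $o^1_{t-l}$ and $o^2_{t-l}$. They take the values $2$ and $-1/2$, and have third moment $3/2$. The products $\xi_I=\prod_{l\in I}\xi_l$ form an orthonormal basis of the $L^2$ space $\mathcal H_1$ of functions of player 1's observations. We call $|I|$ the *degree*, and define $\eta_I$ and $\mathcal H_2$ likewise.

Let $K:\mathcal H_1\to\mathcal H_2$ be conditional expectation. Its adjoint $K^*$ is conditional expectation in the other direction. Let $D$ be the delay on $\mathbb R^t$, given by $De_l=e_{l+1}$ for $l<t-1$ and $De_{t-1}=0$.

**Lemma 2.** *The operator $K$ preserves degree, and $K\langle c,\xi\rangle=\rho\langle(2\,\mathrm{Id}+D)c,\eta\rangle$. On degrees two and higher, its norm is at most $\rho/2$.*

*Proof.* The matrix entry $\mathbb E[\xi_I\eta_{I'}]$ is the probability that the matching maps $I$ onto $I'$. This gives the first two statements.

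Given all earlier links, each link has probability at most $2/99$. So two given observations of one player are both matched with probability at most $3\rho\cdot\frac4{99}<\rho/2$. This bounds all row and column sums in degrees two and higher, and the Schur test applies. ∎

### B. A Map That Rests Only at the Beginning

The following map adapts the construction of Lin and Sternfeld [15] of Lipschitz maps without approximate fixed points. For $c\in\mathbb R^t$, let

$$
\theta(c)=\max\Big(\{0\}\cup\big\{\min(c_l,c_{l'}):|l-l'|\ge2\big\}\Big),\qquad v(c)=(c-\theta(c))_+,\qquad\sigma(c)=\|v(c)\|_1 .
$$

The vector $v(c)$ is supported on at most two adjacent lags. Since $\theta$ is 1-Lipschitz in $\ell_\infty$, the function $\sigma$ is 4-Lipschitz.

Put $u=v/\sigma$ when $\sigma>0$, and let $h=1/32$. Define $U$ by $Ue_0=e_0$ and $Ue_l=e_{l-1}$ for $l\ge1$. Set

$$
\Psi(c)=\begin{cases}e_0,&\sigma\le h,\\ Uu,&\sigma=2h,\\ u,&\sigma=3h,\\ Du,&\sigma\ge4h,\end{cases}
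$$

and interpolate linearly in $\sigma$ between consecutive cases. Then $\Psi(c)\ge0$ and $\|\Psi(c)\|_1\le1$.

**Lemma 3.** *Let $t\ge2$ and $\delta_0=10^{-4}$. If $\|\Psi(c)-c\|_\infty\le\delta_0$, then $\max(c_{t-2},c_{t-1})\ge1/64$.*

*Proof.* Put $w=\Psi(c)$ and $\sigma=\sigma(c)$, so that

$$
\sigma(w)\le\sigma+4\delta_0.\tag{4}
$$

If $\sigma\le h$, then $w=e_0$ and $\sigma(w)=1$, contradicting (4). So $\sigma>h$, and $u=(1-\nu)e_l+\nu e_{l+1}$ for some $l$ and some $\nu\in[0,1)$. If $l\ge t-2$, the conclusion follows. Assume instead that $l\le t-3$. Since $c\ge v(c)$ on the support of $v(c)$, and $w\ge0$,

$$
w_l\ge h(1-\nu)-\delta_0,\qquad w_{l+1}\ge h\nu-\delta_0.\tag{5}
$$

*Case $\sigma\ge4h$.* Here $w_l=0$ and $w_{l+1}=1-\nu$. The first inequality in (5) gives $1-\nu\le\delta_0/h$. The second then gives $h-2\delta_0\le\delta_0/h$, which is false.

*Case $2h\le\sigma\le4h$.* If $w$ is supported on $\{0,1\}$, then $\sigma(w)=1$. Otherwise $w$ is a translate of a convolution of two Bernoulli laws. Its three entries $(a,b,a')$ sum to one and satisfy $b\ge2\sqrt{aa'}$. Thus $\theta(w)=\min(a,a')\le1/4$, and $\sigma(w)=1-3\theta(w)\ge1/4$. Either way (4) fails, because $4h=1/8$.

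*Case $h<\sigma\le2h$.* If $l\le1$, then $w$ is a probability vector on $\{0,1\}$, which contradicts (4). If $l\ge2$, then $w_{l+1}=0$ and $w_l\le\nu$. By (5), $\nu\le\delta_0/h$, and again $h-2\delta_0\le\delta_0/h$. ∎

### C. Computing the Map with Conditional Expectations

A *program* is a finite list of instructions that does not depend on $t$. It acts on *registers*, which are elements of $\mathcal H_1$ or $\mathcal H_2$ held by the corresponding player. Each instruction creates a register in one of two ways:

- **(P1)** apply $K$ or $K^*$ to an existing register;
- **(P2)** apply a Lipschitz function, pointwise, to registers of one player and that player's current observation.

Every program is Lipschitz in $L^2$, uniformly in $t$.

We encode a vector $c$ as $\langle c,\xi\rangle$ or $\langle c,\eta\rangle$, according to its holder. We encode a scalar as a constant register, which (P1) passes between the players unchanged. Consider a map of vectors and scalars, defined on inputs whose Euclidean norms are bounded uniformly in $t$. Call it *realizable* if, for every accuracy, a single program computes it to that accuracy in $L^2$ for all $t$ and all such inputs.

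Uniform limits of realizable maps are realizable. So are compositions: choose the outer program first, and then make the inner one accurate relative to its Lipschitz constant.

**Lemma 4.** *The map $\Psi$ is realizable on $\{\|c\|_2\le2\}$, with input and output held by player 1.*

*Proof.* Linear combinations, the vector $e_0$, and continuous functions of scalars are realizable by (P2).

*Projections.* By Lemma 2, $K^*K$ and $KK^*$ equal the identity in degree zero. Their spectra lie in $[\rho^2,9\rho^2]$ in degree one, and in $[0,\rho^2/4]$ in higher degrees. These sets are disjoint. By the Weierstrass theorem, the projections $\Pi_0,\Pi_1$ onto degrees zero and one are operator-norm limits of polynomials in $K^*K$, or $KK^*$, without constant term. The convergence is uniform in $t$.

*Products.* Encodings of bounded inputs are uniformly sub-Gaussian. The product of two such registers is therefore a uniform $L^2$ limit of products of their truncations, which are of type (P2). This realizes multiplication of a vector by a scalar. For $F=\langle c,\xi\rangle$ and $F'=\langle c',\xi\rangle$,

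$$
\Pi_0(FF')=\langle c,c'\rangle,\qquad\Pi_1(FF')=\tfrac32\sum_lc_lc'_l\,\xi_l .
$$

So either player can form inner products and coordinatewise products.

*Coordinatewise functions.* Call inputs *sparse* if their number of nonzero entries is uniformly bounded. Polynomial approximation gives two rules.

- (i) On sparse inputs, any continuous function that vanishes at the origin can be applied coordinatewise to a tuple of vectors.
- (ii) On general inputs, one can apply any continuous $\varphi(x,\theta)$, with scalar parameter $\theta$, that vanishes for all $x$ in a fixed neighborhood of zero. To see this, approximate $\varphi/x$ uniformly by polynomials.

*Shifts.* Let player 1 hold a sparse vector $b$. Applying $K/\rho$ to its first three coordinatewise powers gives player 2 the entries $2b_l^d+b_{l-1}^d$ for $d=1,2,3$, where $b_{-1}=0$. Up to a factor of 3, these are the moments of the law with mass $2/3$ at $b_l$ and mass $1/3$ at $b_{l-1}$.

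That law has mean $(2b_l+b_{l-1})/3$ and third central moment $\frac2{27}(b_{l-1}-b_l)^3$. So $b_l$ and $b_{l-1}$ are continuous functions of the three entries. By (i), player 2 obtains both $b$ and $Db$. Symmetrically, player 1 obtains $b$ and $D^\top b$ from a sparse vector $b$ held by player 2. Hence $Db$ and $Ub=D^\top b+\langle b,e_0\rangle e_0$ are realizable for sparse $b$ held by player 1.

*The threshold.* Fix $\gamma>0$. For each $\lambda\in\{\gamma,2\gamma,\dots\}\cap[0,2]$, let $b=\min(1,(c-\lambda)_+/\gamma)$. This vector is sparse, and it is realizable by (ii). Since $\|b\|_1=\|\sqrt b\|_2^2$, we can realize

$$
Q_\lambda=\sum_{|l-l'|\ge2}b_lb_{l'}=\|b\|_1^2-\|b\|_2^2-2\langle b,Db\rangle .
$$

We have $Q_\lambda=0$ if $\theta(c)\le\lambda$, and $Q_\lambda\ge1$ if $\theta(c)\ge\lambda+\gamma$. Thus $\gamma\sum_\lambda\min(1,Q_\lambda)$ is within $2\gamma$ of $\theta(c)$, and $\theta$ is realizable.

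*Assembly.* The vector $(c-\theta-\gamma)_+$ is realizable by (ii) and lies within $2\gamma$ of $v$. So $v$ is realizable, and since it is sparse, so are $\sigma$, $Uv$ and $Dv$. Finally, $\Psi$ is a linear combination of $e_0$, $Uv$, $v$ and $Dv$ whose coefficients are continuous in $\sigma$. ∎

### D. The Rewards

We now turn a program into a game, in the spirit of the gadgets of [16].

*Proof of Theorem 2.* For $F\in\mathcal H_1$, let $c(F)_l=\mathbb E[F\xi_l]$. Compose an approximation of $\Pi_1$ with a program from Lemma 4, and truncate the output to $[-2,2]$. Truncation does not increase the error, because $|\langle\Psi(c),\xi\rangle|\le2$. We obtain a program $\Gamma$ with

$$
\|\Gamma(F_0)-\langle\Psi(c(F_0)),\xi\rangle\|_2\le\delta_0/2\qquad\text{whenever }|F_0|\le2.\tag{6}
$$

The polynomial approximating $\Pi_1$ has no constant term. We may therefore assume that the input is used only once, in $F_1=KF_0$.

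Let $F_1,\dots,F_M$ be the registers created by (P1), in order. Each $F_j$ is the conditional expectation of a Lipschitz function $\psi_j$ of the *other* player's current observation and of the earlier $F_{j'}$ held by that player. Here $\psi_1=F_0$, and no other $\psi_j$ involves $F_0$. The output is a Lipschitz function $\psi_0\in[-2,2]$ of player 1's current observation and its registers $F_j$ with $j\ge1$.

An action has one coordinate $a_j$ for each of the registers $F_0,\dots,F_M$ that the player holds. This coordinate lies on a grid of mesh $\gamma$ in $[-R_j,R_j]$. We take $R_0=2$, and let $R_j$ bound $|\psi_j|$ on the earlier intervals. With $\Lambda=4\sum_jR_j^2$, the rewards are

$$
r_i(o,a)=1-\frac1\Lambda\sum_{j\text{ held by }i}\big(a_j-\psi_j(o,a)\big)^2\in[0,1].
$$

Suppose $\mathrm{Gap}_t(\pi)\le\epsilon_0$, and let $a_j$ now denote the random coordinates played at time $t$. For $j\ge1$, let $\bar\psi_j$ be the conditional expectation of $\psi_j(o,a)$ given the observations of the holder of $j$. Since the players randomize independently,

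$$
\mathbb E(a_j-\psi_j)^2=\mathbb E(a_j-\bar\psi_j)^2+\mathbb E(\bar\psi_j-\psi_j)^2 .
$$

The holder cannot influence the last term. It can deviate by rounding each $\bar\psi_j$ to the grid. Player 1 can then also set $a_0$ by rounding the resulting value of $\psi_0$. With $\omega^2=\Lambda\epsilon_0+(M+1)\gamma^2$, it follows that

$$
\|a_j-\bar\psi_j\|_2\le\omega\quad(j\ge1),\qquad\|a_0-\psi_0(o,a)\|_2\le\omega .
$$

Run $\Gamma$ on $F_0=\mathbb E[a_0\mid o^1_{1:t}]$. Then $\bar\psi_1=F_1$. The $\psi_j$ are Lipschitz and conditional expectations are contractions. By induction, $\|a_j-F_j\|_2\le C\omega$ for $j\ge1$, and $\|a_0-\Gamma(F_0)\|_2\le C\omega$, where $C$ depends only on $\Gamma$.

Choose $\gamma$ and $\epsilon_0$ so that $C\omega\le\delta_0/2$. These choices do not depend on $t$ or $\pi$. By (6), the vector $c=c(F_0)$, whose entries are $\mathbb E[a_0\xi_l]$, satisfies $\|c-\Psi(c)\|_\infty\le\delta_0$.

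Lemma 3 gives $\mathbb E[a_0\xi_l]\ge1/64$ for $l=t-2$ or $l=t-1$. These lags correspond to $o^1_2$ and $o^1_1$. The variable $a_0\xi_l$ lies in $[-4,4]$ and has mean zero under the product law in (2). The total variation distance is therefore at least $1/512$. ∎

## VI. Conclusion

Filter stability controls what a player must remember about the state, but not what it must remember about other players. Under uniformly positive kernels, sliding windows of any length can stay a constant distance from equilibrium. When the state is uncontrolled, keeping an initial segment of the trajectory restores approximate equilibria, and superstate estimation learns one from a single trajectory. In potential games the initial segment is unnecessary.

Our impossibility result applies to general partially observable Markov games, but our positive results do not cover dynamics that depend on the actions. Whether finite-memory approximate equilibria always exist in that case remains open. So does the smallest sufficient length of an anchored window.

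## Appendix

*Proof of Lemma 1.* The conditional law of the hidden path is proportional to $\mu(s_1)\prod_t\mathbb P(s_{t+1}\mid s_t)\prod_tg_t(s_t)$ for some nonnegative functions $g_t$. It is thus a Markov chain. For some $b_t\ge0$, its forward kernel is

$$
\frac{\mathbb P(s'\mid s)\,b_t(s')}{\sum_{s''}\mathbb P(s''\mid s)\,b_t(s'')}\ \ge\ \alpha\,\frac{b_t(s')}{\sum_{s''}b_t(s'')} .
$$

The right side does not depend on $s$, so each step contracts total variation by a factor of $1-\alpha$. The backward kernels have the same form with $\mathbb P$ transposed. Given the path, the unconditioned observations are drawn independently across times, which cannot increase the distance. ∎

The following is the concentration inequality also used in [1].

**Theorem 3** ([17, Thm. 1.2]). *Let $X_1,\dots,X_d$ be a Markov chain on a finite set. Suppose any two rows of each transition kernel are within $1-\alpha$ in total variation. If $\varphi$ is $c$-Lipschitz for the Hamming distance, then for all $x>0$,*

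$$
\Pr\big(|\varphi(X)-\mathbb E\varphi(X)|\ge x\big)\le2\exp\Big(-\frac{\alpha^2x^2}{2dc^2}\Big).
$$

## References

[1] P. Jordan and M. Kamgarpour, "Model-based learning of near-optimal finite-window policies in POMDPs," arXiv:2604.01024, 2026.

[2] A. D. Kara and S. Yüksel, "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *J. Mach. Learn. Res.*, 2022.

[3] N. Golowich, A. Moitra, and D. Rohatgi, "Learning in observable POMDPs, without computationally intractable oracles," *NeurIPS*, 2022.

[4] P. Jordan and M. Kamgarpour, "Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics," arXiv:2605.06377, 2026.

[5] X. Liu and K. Zhang, "Partially observable multi-agent RL with (quasi-)efficiency: The blessing of information sharing," *ICML*, 2023.

[6] L. Sang and C. Maheshwari, "Nash approximation gap in truncated infinite-horizon partially observable Markov games," arXiv:2604.05131, 2026.

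[7] A. Rubinstein, "The electronic mail game: Strategic behavior under 'almost common knowledge'," *Amer. Econ. Rev.*, 1989.

[8] R. S. Simon, "Games of incomplete information, ergodic theory, and the measurability of equilibria," *Israel J. Math.*, 2003.

[9] Z. Hellman, "A game with no Bayesian approximate equilibria," *J. Econ. Theory*, 2014.

[10] R. S. Simon and G. Tomkowicz, "A Bayesian game without ε-equilibria," *Israel J. Math.*, 2018.

[11] G. Xiao, Y. Tian, B. Chen, S. Han, and M. Lewis, "Efficient streaming language models with attention sinks," *ICLR*, 2024.

[12] O. Cappé, E. Moulines, and T. Rydén, *Inference in Hidden Markov Models*. Springer, 2005.

[13] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[14] R. D. McKelvey and T. R. Palfrey, "Quantal response equilibria for normal form games," *Games Econ. Behav.*, 1995.

[15] P. K. Lin and Y. Sternfeld, "Convex sets with the Lipschitz fixed point property are compact," *Proc. Amer. Math. Soc.*, 1985.

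[16] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou, "The complexity of computing a Nash equilibrium," *SIAM J. Comput.*, 2009.

[17] L. Kontorovich and K. Ramanan, "Concentration inequalities for dependent random variables via the martingale method," *Ann. Probab.*, 2008.
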